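# SHARP LIMITS ON THE JOINT PROTO-DIFFERENTIATION OF PARTIAL SUBGRADIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar proved that a partial subgradient mapping of $g\circ F$ is proto-differentiable when $g$ is convex and piecewise linear-quadratic, $F$ is $\mathcal C^2$, and a constraint qualification holds in the variable concerned. Equilibrium problems involve several such mappings at once, each block of variables serving as a parameter for the others. We determine how far their theorem extends to the Cartesian product of these mappings, in finite dimensions, for the same outer functions and under the same constraint qualification in each block.

Let a directed graph prescribe which blocks may enter which functions. Smoothness $\mathcal C^{k_i}$ of the inner mappings guarantees proto-differentiability if and only if the graph is acyclic and $k_i\ge h_i+1$, where $h_i$ counts the vertices of a longest path starting at $i$. When each function is uniformly strongly convex in its own block, the exact threshold for directional differentiability of a unique solution is $2^{h_i}$. With a cycle, both properties can fail for $\mathcal C^\infty$ data and a single-valued, locally Lipschitz solution mapping. Finally, if all blocks share one function $g\circ F$, proto-differentiability holds for every qualified $\mathcal C^2$ mapping $F$ if and only if every subgradient set of $g$ has at most two facets.

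**Keywords.** Proto-derivatives, amenable functions, partial subgradients, sensitivity analysis, generalized Nash equilibrium.

2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 90C31, 91A10

## 1. Introduction

The stationary points in the minimization of $f(x,p)-\langle v,x\rangle$ over $x$ are described by $v\in\partial_xf(x,p)$, where $\partial_x$ denotes limiting subgradients in $x$ for fixed $p$. Their first-order response to changes in $(v,p)$ is governed by tangents to the graph of $\partial_xf$. Following Rockafellar [15], a multifunction $\Gamma$ is called *proto-differentiable* at $\bar w$ for $\bar z\in\Gamma(\bar w)$ if the sets $t^{-1}[\operatorname{gph}\Gamma-(\bar w,\bar z)]$ converge as $t\searrow0$. The limit is the graph of the proto-derivative $\Gamma'_{\bar w,\bar z}$.

Poliquin [12] established this property for the subgradient mappings of fully amenable functions. Levy and Rockafellar [9, Theorem 1.1] carried it over to partial subgradients. Suppose that $f=g\circ F$ is finite at $(\bar x,\bar p)$, that $g$ is proper, convex and piecewise linear-quadratic (p.l.q.), that $F$ is $\mathcal C^2$, and that

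$$N_{\operatorname{dom}g}\big(F(\bar x,\bar p)\big)\cap\ker\nabla_xF(\bar x,\bar p)^*=\{0\}.\tag{1.1}$$

They showed that $\partial_xf$ is then proto-differentiable at $(\bar x,\bar p)$ for each of its elements, and gave a second-order formula for the proto-derivative. Multipliers need not be unique.

Later work has weakened (1.1) and admitted nonpolyhedral constraints; see Gfrerer and Mordukhovich [7] and, without parameters, Mohammadi, Mordukhovich and Sarabi [11]. Closest to our subject are Benko, Gfrerer and Outrata [2] and Benko [1], who let the constraint set depend on the solution itself. They obtain second-order formulas for the outer graphical derivative, which are exact under an additional metric subregularity assumption.

Here we ask what (1.1) alone can deliver when several partial subgradient mappings must be differentiated together. Let $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$, and let $p\in\mathbb R^d$. Let $\mathcal D$ be a directed graph without loops on $\{1,\dots,m\}$. A *system of class $(k_1,\dots,k_m)$ on $\mathcal D$* consists of functions

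$$f_i=g_i\big(F_i(x_i,q_i)\big),\qquad q_i=\big((x_j)_{j\to i},\,p\big),$$

with $g_i$ proper, convex and p.l.q., and $F_i$ of class $\mathcal C^{k_i}$. All dimensions are finite but otherwise arbitrary. A point $(\bar x,\bar p)$ is *qualified* if each $f_i$ is finite there and satisfies (1.1) with respect to its own block $x_i$. Writing $\partial_i$ for $\partial_{x_i}$, we study

$$T(x,p)=\partial_1f_1(x,p)\times\cdots\times\partial_mf_m(x,p),\qquad S(v,p)=\{x\mid v\in T(x,p)\}.$$

When $\mathcal D$ has no directed cycle, the *height* $h_i\ge1$ is the greatest number of vertices on a directed path starting at $i$.

For $\mathcal C^2$ data every factor of $T$ is proto-differentiable by [9]. Our main result says that the product needs one more derivative for each level of dependence.

**Theorem 1.1.** *For a graph $\mathcal D$ and orders $k_i\in\{1,2,\dots,\infty\}$, the following are equivalent.*

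(a) *For every system of class $(k_1,\dots,k_m)$ on $\mathcal D$, the mapping $T$ is proto-differentiable at every qualified point $(\bar x,\bar p)$ for every $\bar v\in T(\bar x,\bar p)$.*

(b) *$\mathcal D$ is acyclic and $k_i\ge h_i+1$ for all $i$.*

*Under* (b), *the proto-derivative depends on $F_i$ only through its Taylor polynomial of degree $h_i+1$ at the point. For no $i$ can this degree be lowered, even for polynomial data.*

For $m=1$ we recover the existence assertion of [9]. For $h_i\ge2$ the last sentence rules out any general second-order formula.

Ordinary directional differentiability costs much more. Call a system *strongly convex* if there is $\mu>0$ such that every $f_i(\cdot,q_i)-\frac\mu2|\cdot|^2$ is convex.

**Theorem 1.2.** *For $\mathcal D$ and $k_i$ as above, the following are equivalent.*

(a) *For every strongly convex system of class $(k_1,\dots,k_m)$ on $\mathcal D$, every qualified $(\bar x,\bar p)$, and every $\bar v\in T(\bar x,\bar p)$ such that $S$ is single-valued around $(\bar v,\bar p)$, the mapping $S$ has a one-sided derivative at $(\bar v,\bar p)$ along every ray.*

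(b) *$\mathcal D$ is acyclic and $k_i\ge2^{h_i}$ for all $i$.*

For one block both thresholds equal two, in agreement with Shapiro's results on nonlinear programs [17].

In the setting of [9] there is a single function, and one may take its partial subgradients in all blocks simultaneously. The dependence is then cyclic in general, and the answer is decided by the outer function. A *facet* of a polyhedron is a nonempty face of dimension one less than that of the polyhedron.

**Theorem 1.3.** *For a proper convex p.l.q. function $g$, consider systems with $f_1=\dots=f_m=f=g\circ F$. The following are equivalent.*

(a) *Every set $\partial g(u)$ has at most two facets.*

(b) *For every $m$, every $\mathcal C^2$ mapping $F$, every qualified $\bar z=(\bar x,\bar p)$ and every $\bar v\in T(\bar z)$, the mapping $T$ is proto-differentiable at $\bar z$ for $\bar v$, with*

$$T'_{\bar z,\bar v}(\xi)=(\partial_1f)'_{\bar z,\bar v_1}(\xi)\times\cdots\times(\partial_mf)'_{\bar z,\bar v_m}(\xi).\tag{1.2}$$

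(c) *For $m=2$ and every $\mathcal C^\infty$ mapping $F$, the mapping $T$ is proto-differentiable at every qualified point for each of its elements.*

Sections 2 and 3 contain the tools. The sufficiency parts of Theorems 1.1 and 1.2 are proved in Section 4, and the lower bounds in Section 5. Theorem 1.3 is proved in Section 6. Section 7 applies the results to games with coupled constraints.

## 2. Tangency of Graphs

Let $\bar w\in A\subset\mathbb R^n$. A vector $w$ is in the *outer limit* of $t^{-1}(A-\bar w)$ if, for some sequence $t_\nu\searrow0$, the set $A$ contains points $\bar w+t_\nu w+o(t_\nu)$. It is in the *inner limit* if this is true for every sequence or, equivalently, for some subsequence of every sequence. When $A$ is a graph, these limits define the *outer* and *inner derivatives*, and proto-differentiability means that they agree.

Two sets $A,B$ containing $\bar w$ will be called *tangent* there if $\operatorname{dist}(w,B)=o(|w-\bar w|)$ for $w\in A$, and likewise with $A$ and $B$ interchanged.

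**Proposition 2.1.** *Sets tangent at $\bar w$ have the same inner limit and the same outer limit there. If one of them is semialgebraic near $\bar w$, these two limits coincide.*

**Proof.** A sequence $\bar w+t_\nu w+o(t_\nu)$ in one set yields such a sequence in the other. If $B$ is semialgebraic, then for each $w$ the function $t\mapsto\operatorname{dist}(w,t^{-1}(B-\bar w))$ is semialgebraic and bounded by $|w|$. It is therefore monotone for small $t$ and has a limit [3]. If it tends to zero along one sequence, it does so along all. □

The second assertion is standard in tame optimization [8]. Comparing a set with a polynomial model up to a given order of contact is also an established idea; see Ferrarotti, Fortuna and Wilson [6]. Our task is to find the degree that the model must have.

## 3. Amenable Functions with Inexact Data

We use the following known facts.

- If $g$ is proper, lsc and convex and $F$ is $\mathcal C^1$, condition (1.1) persists at nearby points of $\operatorname{dom}f$. Near $(\bar x,\bar p)$ one has $\partial_xf=\nabla_xF^*\partial g(F)$ [16, 10.6].
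- If $g$ is also p.l.q. and $u\in\operatorname{dom}g$, then $\partial g(u)$ is a nonempty polyhedron with recession cone $N_{\operatorname{dom}g}(u)$. Its support function is the directional derivative of $g$ at $u$ [16, 10.21]. The graph of $\partial g$ is a finite union of convex polyhedra [18].
- A multifunction whose graph is one convex polyhedron is Lipschitz on its domain in the Hausdorff distance [19]. If the graph of $\Gamma$ is a finite union of such polyhedra, then $\Gamma(q)\subset\Gamma(\bar q)+C|q-\bar q|\mathbb B$ for $q$ near $\bar q$, where $\mathbb B$ is the closed unit ball [13].

The first lemma is a form of exact penalization.

**Lemma 3.1.** *Let $g$ be proper, convex and p.l.q. Let $F$ be $\mathcal C^1$ and satisfy* (1.1) *at $\bar z=(\bar x,\bar p)$, and let $\bar v\in\partial_x(g\circ F)(\bar z)$. Put $\bar u=F(\bar z)$ and $A=\nabla_xF(\bar z)$.*

(a) *If $u_\nu\to\bar u$, $A_\nu\to A$, $y_\nu\in\partial g(u_\nu)$ and $A_\nu^*y_\nu\to\bar v$, then $\{y_\nu\}$ is bounded.*

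(b) *There is a convex, Lipschitz, semialgebraic function $\hat g$ with the following property. For every $\mathcal C^1$ mapping $\tilde F$ having the same value and Jacobian as $F$ at $\bar z$, the graphs of $\partial_x(g\circ\tilde F)$ and $\partial_x(\hat g\circ\tilde F)$ coincide near $(\bar z,\bar v)$.*

**Proof.** Suppose $|y_\nu|\to\infty$ and $y_\nu/|y_\nu|\to y$. For $u\in\operatorname{dom}g$, divide the inequality $\langle y_\nu,u-u_\nu\rangle\le g(u)-g(u_\nu)$ by $|y_\nu|$. Since $g$ is bounded below on bounded sets, we get $y\in N_{\operatorname{dom}g}(\bar u)$. Also $A^*y=0$, contrary to (1.1). This proves (a).

All cluster points of a sequence as in (a) lie in the nonempty compact set $Y=\{y\in\partial g(\bar u)\mid A^*y=\bar v\}$. Choose $R>\max_{y\in Y}|y|$ and define

$$\hat g(u)=\inf_{u'}\{g(u')+R|u-u'|\}.$$

This function is finite, convex, $R$-Lipschitz and semialgebraic. Its conjugate is $g^*+\delta_{R\mathbb B}$. Hence, for $|y|<R$, the conditions $y\in\partial\hat g(u)$ and $y\in\partial g(u)$ are equivalent.

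We have $\hat g\le g$ with equality at $\bar u$, so $\partial\hat g(\bar u)\subset\partial g(\bar u)$. Sequences as in (a), formed with $\hat g$ in place of $g$, therefore also cluster only in $Y$. Thus, near $(\bar z,\bar v)$, every multiplier in the chain rule for either composition has norm less than $R$, and is a multiplier for the other. □

For a $\mathcal C^2$ mapping $F$, the functions $\varphi=\hat g(F(\cdot,p))$ satisfy

$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-\rho|x'-x|^2\qquad(v\in\partial\varphi(x)),\tag{3.1}$$

with one constant $\rho$ for all $x,x',p$ in a bounded set. This follows from the subgradient inequality for $\hat g$, the bound $R$ on its subgradients, and Taylor's formula for $F$.

The next lemma adapts the Brøndsted–Rockafellar principle [4]. Its free radius lets us trade accuracy in the point against accuracy in the subgradient.

**Lemma 3.2.** *Let $r,\varepsilon>0$, and let $\varphi,\psi$ be continuous with $|\varphi-\psi|\le\varepsilon$ on $x+r\mathbb B$. Suppose $v$ satisfies the inequality in* (3.1) *on this ball. Then there are $\tilde x$ and $\tilde v\in\partial\psi(\tilde x)$ with*

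$$|\tilde x-x|<r,\qquad|\tilde v-v|\le2\rho r+6\varepsilon/r.$$

**Proof.** Put $\lambda=\rho+3\varepsilon/r^2$ and minimize $\psi(x')-\langle v,x'-x\rangle+\lambda|x'-x|^2$ over the ball. The value at the center is at most $\varphi(x)+\varepsilon$. On the boundary it is at least $\varphi(x)+2\varepsilon$. A minimizer $\tilde x$ is thus interior, and $\tilde v=v-2\lambda(\tilde x-x)$ is a proximal subgradient of $\psi$ at $\tilde x$. □

## 4. Acyclic Systems

In this section $\mathcal D$ is acyclic. We number its vertices so that

$$j\to i\quad\Longrightarrow\quad j<i\ \text{ and }\ h_j\ge h_i+1.\tag{4.1}$$

We translate the qualified point to the origin and fix $\bar v\in T(0,0)$. Let $\hat g_i$ be supplied by Lemma 3.1, with $q_i$ as the parameter.

**Proposition 4.1.** *Let $F_i$ and $\tilde F_i$ be $\mathcal C^{h_i+1}$ mappings of $(x_i,q_i)$ with the same Taylor polynomial of degree $h_i+1$ at the origin. Then the graphs of the corresponding mappings $T$ and $\tilde T$ are tangent at $(0,0,\bar v)$.*

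**Proof.** Tangency is a local property, so we may replace $g_i$ by $\hat g_i$ in both systems. For small $t>0$ choose $\omega=\omega(t)\in(0,1]$, tending to zero with $t$, such that

$$|F_i-\tilde F_i|\le\omega\,t^{h_i+1}\quad\text{on }(m+1)t\,\mathbb B,\qquad i=1,\dots,m.$$

Set $\omega_i=\omega^{2^{-i}}$. Then $\omega=\omega_0\le\omega_1\le\dots\le\omega_m\to0$ and $\omega_i^2=\omega_{i-1}$.

Let $(x,p,v)\in\operatorname{gph}T$ be at distance $t\le1$ from $(0,0,\bar v)$. Keeping $p$ fixed, we construct successively $\tilde x_i$ and $\tilde v_i\in\partial_i(\hat g_i\circ\tilde F_i)(\tilde x_i,\tilde q_i)$ such that

$$|\tilde x_i-x_i|\le r_i:=\omega_it^{h_i},\qquad|\tilde v_i-v_i|\le C\omega_it.\tag{4.2}$$

Here $\tilde q_i=((\tilde x_j)_{j\to i},p)$, and constants are independent of $t$ and of the chosen point.

Suppose this has been done for all $j<i$. By (4.1), the vector $\tilde q_i$ is already defined, and

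$$|\tilde q_i-q_i|\le m\,\omega_{i-1}t^{h_i+1}.$$

Both $\hat g_i$ and $F_i$ are Lipschitz on the sets involved. On $x_i+r_i\mathbb B$ the functions

$$\varphi=\hat g_i(F_i(\cdot,q_i)),\qquad\psi=\hat g_i(\tilde F_i(\cdot,\tilde q_i))$$

therefore differ by at most $\varepsilon=C'\omega_i^2t^{h_i+1}$. Lemma 3.2 with $r=r_i$ gives $\tilde x_i$ and $\tilde v_i$ with

$$|\tilde v_i-v_i|\le2\rho\,\omega_it^{h_i}+6C'\omega_it.$$

Since $h_i\ge1$, this proves (4.2).

The resulting point $(\tilde x,p,\tilde v)\in\operatorname{gph}\tilde T$ is within $o(t)$ of $(x,p,v)$. The argument is symmetric in the two systems. □

The construction moves each $v_i$ by $o(t)$, which proto-differentiation permits. Along a prescribed ray this freedom is unavailable, and the order of accuracy is halved at each level.

**Proposition 4.2.** *Suppose the system is strongly convex and $F_i$ is $\mathcal C^{2^{h_i}}$ for all $i$. Then $S$ is single-valued near $(\bar v,0)$ and has a one-sided derivative there along every ray.*

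**Proof.** We first bound the response of one block. Let $F_i^1$ be the linearization of $F_i$ at the origin. For small $q$, condition (1.1) ensures that

$$g_i(F_i^1(\xi,q))-\langle\bar v_i,\xi\rangle+\tfrac12|\xi|^2$$

is proper in $\xi$. Its unique minimizer $\xi(q)$ is characterized by $\bar v_i-\xi\in\nabla_iF_i(0)^*\partial g_i(F_i^1(\xi,q))$. This relation defines a finite union of polyhedra, and $\xi(0)=0$. Hence $\xi(q)=O(|q|)$.

For $q\ne0$, use Lemma 3.1 and then Lemma 3.2, with $r=|q|$ and $\varepsilon=O(|q|^2)$, to pass from $F_i^1$ to $F_i$. We obtain a point of $\operatorname{gph}\partial_if_i(\cdot,q)$ within $O(|q|)$ of $(0,\bar v_i)$. By strong convexity, $v_i\in\partial_if_i(x_i,q)$ then has exactly one solution, and

$$|x_i|\le C\big(|v_i-\bar v_i|+|q|\big).$$

Solving the blocks in order shows that $S$ is single-valued near $(\bar v,0)$. It also shows that $x(t)=S(v(t),p(t))$ is $O(t)$ along any ray $(v(t),p(t))$ starting at $(\bar v,0)$.

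We claim that there are semialgebraic arcs $\hat x_i$ with

$$x_i(t)=\hat x_i(t)+o\big(t^{2^{h_i-1}}\big).\tag{4.3}$$

Assume this for $j<i$, and put $k=2^{h_i}$. By (4.1), $q_i(t)$ is within $o(t^k)$ of a semialgebraic arc $\hat q_i(t)$. Let $\tilde F_i$ be the Taylor polynomial of $F_i$ of degree $k$, and set

$$\varphi_t=\hat g_i(F_i(\cdot,q_i(t))),\qquad\psi_t=\hat g_i(\tilde F_i(\cdot,\hat q_i(t))).$$

Choose $M$ with $|x_i(t)|\le(M-1)t$. On $(M+1)t\,\mathbb B$ these functions differ by at most some positive $\varepsilon(t)=o(t^k)$.

Lemma 3.2 with $r=\sqrt{\varepsilon(t)}$ shows that the minimum of $|v'-v_i(t)|$ over the compact set

$$\{(x',v')\in\operatorname{gph}\partial\psi_t\mid|x'|\le Mt\}$$

is $o(t^{k/2})$. The lexicographically least minimizer $(\hat x_i(t),\hat v_i(t))$ is semialgebraic in $t$. Apply Lemma 3.2 to it in the reverse direction, with the same radius. This gives a point of $\operatorname{gph}\partial\varphi_t$ within $o(t^{k/2})$ of $(\hat x_i(t),v_i(t))$. By Lemma 3.1 the point lies in $\operatorname{gph}\partial_if_i(\cdot,q_i(t))$. Strong monotonicity of that mapping now yields (4.3).

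Each $\hat x_i(t)/t$ is bounded and semialgebraic, so it converges. By (4.3), so does $x_i(t)/t$. □

## 5. Lower Bounds

All blocks in this section, and the parameter, are scalar. The examples are assembled from the function $\frac12x^2+|ax-b|$, which is closely related to Robinson's quadratic program with a non-Lipschitz solution [14]; see also [10]. Its outer function $\frac12u_1^2+|u_2|$ is finite, so every point is qualified.

Write $\Pi_I$ for the projection onto a closed interval $I$. For $a\ne0$,

$$v\in\partial_x\big(\tfrac12x^2+|ax-b|\big)\iff x=\Pi_{[v-|a|,\,v+|a|]}(b/a).\tag{5.1}$$

For $a=0$ the solution is $x=v$. Thus a block divides its input by $a$, provided the quotient is within $|a|$ of $v$.

**Proposition 5.1.** *Let $a_1,\dots,a_h$ be positive integers. Put $e_j=1+a_{j+1}+\dots+a_h$ for $0\le j\le h$, and suppose $e_j\ge a_j$ for $j\ge1$. Let $|\beta(p)|\le\frac12$ for $p\ne0$, and put $b(p)=p^{e_0}\beta(p)$, $b(0)=0$. For the system*

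$$f_1=\tfrac12x_1^2+|p^{a_1}x_1-b(p)|,\qquad f_j=\tfrac12x_j^2+|p^{a_j}x_j-x_{j-1}|\quad(2\le j\le h),$$

*the mapping $S$ is single-valued. If $0<|p|\le1$ and $|v_j|\le\frac12|p|^{a_j}$ for all $j$, the solution is $x_j=p^{e_j}\beta(p)$. In particular $x_h=p\beta(p)$.*

**Proof.** Solve the blocks in order. By induction, the quotient in (5.1) for block $j$ is $p^{e_j}\beta(p)$. Its absolute value is at most $\frac12|p|^{a_j}$, so the projection leaves it unchanged. □

A cycle can produce an arbitrary continuous response within a linear bound.

**Proposition 5.2.** *Let $l\ge2$, and let $\gamma:\mathbb R\to\mathbb R$ be continuous with $|\gamma(p)|\le\frac12|p|$. On the cycle $1\to2\to\dots\to l\to1$ there is a strongly convex $\mathcal C^\infty$ system for which $S$ is single-valued and continuous, and*

$$S(v,p)=(\gamma(p),\dots,\gamma(p))\quad\text{whenever }\max_j|v_j|\le\tfrac12|p|.\tag{5.2}$$

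*If $\gamma$ is locally Lipschitz, so is $S$.*

**Proof.** Every open subset of the plane is the positivity set of a nonnegative $\mathcal C^\infty$ function. Subtracting two such functions gives a $\mathcal C^\infty$ function $\chi(s,p)$ with the same sign as $\gamma(p)-s$. Define

$$f_1=\tfrac12x_1^2+\big|p\,(x_1-x_l-\chi(x_l,p))\big|,\qquad f_j=\tfrac12x_j^2+|p\,(x_j-x_{j-1})|\quad(j\ge2).$$

Let $\Pi_j$ be the projection onto $[v_j-|p|,v_j+|p|]$. For every $p$, including zero, the condition $v\in T(x,p)$ reads

$$x_1=\Pi_1(x_l+\chi(x_l,p)),\qquad x_j=\Pi_j(x_{j-1})\quad(j\ge2).\tag{5.3}$$

For compact intervals one has $\Pi_J\circ\Pi_I=\Pi_{\Pi_J(I)}$. Hence $\Pi_l\circ\dots\circ\Pi_1$ is the projection onto some interval $I$, and (5.3) reduces to $\chi(x_l,p)\in N_I(x_l)$. Only the sign of $\chi$ matters in this inclusion. It is therefore equivalent to $\gamma(p)-x_l\in N_I(x_l)$, that is,

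$$x_l=(\Pi_l\circ\dots\circ\Pi_1)(\gamma(p)).$$

The other coordinates are given by (5.3). Each projection is Lipschitz jointly in its argument and its endpoints, which gives the continuity assertions. In the region specified in (5.2), $\gamma(p)$ belongs to all the intervals. □

**Proof of Theorem 1.1.** Assume (b), and take for $\tilde F_i$ the Taylor polynomial of degree $h_i+1$. By the chain rule, $\operatorname{gph}\tilde T$ is semialgebraic near the reference point. Propositions 4.1 and 2.1 give (a), and show that $T$ and $\tilde T$ have the same proto-derivative.

For the converse we place an example on a path or cycle of $\mathcal D$, and put $f_j=\frac12x_j^2$ at the other vertices. The graphs of $T$ and $S$ differ only by a permutation of coordinates, so we work with $S$. Let

$$\beta_0(p)=\tfrac12\sin\log|p|.$$

For an integer $e\ge1$, the function $p^e\beta_0(p)$, extended by zero, is $\mathcal C^{e-1}$ and its derivative of order $e-1$ is Lipschitz.

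If $\mathcal D$ has a cycle, use Proposition 5.2 with $\gamma(p)=p\beta_0(p)$. If $\mathcal D$ is acyclic and $k_i\le h:=h_i$, use Proposition 5.1 on a longest path from $i$, with all $a_j=1$ and $\beta=\beta_0$. Then $e_0=h+1$, so $F_i$ is $\mathcal C^h$, and the other inner mappings are polynomial.

In both cases, whenever $p=t+o(t)$ and $v=o(t)$, the last coordinate on the path or cycle satisfies

$$x_{\rm last}/t=\tfrac12\sin\log t+o(1).$$

The inner derivative of $S$ at the origin in the direction $(v,p)=(0,1)$ is therefore empty. The outer derivative contains zero, since $S(0,e^{-\nu\pi})=0$ for all positive integers $\nu$. Thus (a) fails.

Finally, use the path example with a constant $\beta\equiv c\in[-\frac12,\frac12]$. The data are polynomial, and $c$ enters only through the term $cp^{h_i+1}$ in $F_i$. The proto-derivative of $S$ in the direction $(0,1)$ has last coordinate $c$. Hence the terms of degree $h_i+1$ cannot be omitted. □

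**Proof of Theorem 1.2.** Proposition 4.2 gives (b) ⇒ (a). A cycle is excluded by the example just used. If $\mathcal D$ is acyclic and $k_i<2^h$ with $h=h_i$, apply Proposition 5.1 on a longest path from $i$, with $a_j=2^{h-j}$ and $\beta=\beta_0$. Then $e_j=2^{h-j}$, so $F_i$ is $\mathcal C^{2^h-1}$ and the other inner mappings are polynomial. The last coordinate of $S(0,p)$ is $p\beta_0(p)$, which has no right derivative at zero. □

In the acyclic counterexamples the highest derivatives are locally Lipschitz. The two thresholds therefore cannot be relaxed even to $\mathcal C^{h_i,1}$ and $\mathcal C^{2^{h_i}-1,1}$.

## 6. Blocks with a Common Function

Let $g$ be proper, convex and p.l.q. Write $\operatorname{gph}\partial g$ as a finite union of convex polyhedra $P_j$, and let $D_j$ be the projection of $P_j$ on the $u$-space. Choose a common Lipschitz constant $\kappa$ for the multifunctions with graphs $P_j$.

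Fix finitely many nonconstant affine functions $\ell$ such that each $D_j$ is defined by some of the inequalities $\ell\le0$. Let $\delta(u)\in(0,\infty]$ be the distance from $u$ to the nearest hyperplane $\{\ell=0\}$ that does not contain $u$. Finally, let

$$Y(u,w)=\operatorname{argmax}\{\langle y,w\rangle\mid y\in\partial g(u)\},$$

a possibly empty face of $\partial g(u)$.

**Lemma 6.1.** *If $|w|<\delta(u)$, then*

$$\partial g(u+w)\subset Y(u,w)+\kappa|w|\mathbb B,\qquad Y(u,w)\subset\partial g(u+w)+\kappa|w|\mathbb B.$$

**Proof.** Every $\ell$ with $\ell(u)\ne0$ has the same sign at $u+w$. Consequently $u+w\in D_j$ if and only if $u\in D_j$ and $w$ is tangent to $D_j$ at $u$.

Let $(u+w,y)\in P_j$. There is then $y'$ with $(u,y')\in P_j$ and $|y'-y|\le\kappa|w|$. The segment between these two points lies in $\operatorname{gph}\partial g$. By monotonicity,

$$\langle y'+s(y-y')-y'',w\rangle\ge0\qquad(0<s\le1,\ y''\in\partial g(u)).$$

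Letting $s\searrow0$ gives $y'\in Y(u,w)$.

Conversely, let $y\in Y(u,w)$. Then $g(u+sw)=g(u)+s\langle y,w\rangle+O(s^2)$ as $s\searrow0$. Let $u_s$ minimize

$$\big[g(u')-g(u)-\langle y,u'-u\rangle\big]+\frac1{2s}|u'-u-sw|^2$$

over $u'$. The bracket is nonnegative and the minimum is $O(s^2)$. Hence $u_s=u+sw+O(s^{3/2})$, and the subgradients $y_s=y-(u_s-u-sw)/s\in\partial g(u_s)$ tend to $y$.

Some $P_j$ contains $(u_s,y_s)$ along a sequence $s\searrow0$. Then $(u,y)\in P_j$ and $w$ is tangent to $D_j$ at $u$. So $u+w\in D_j$, and the Lipschitz property gives the second inclusion. □

The theorem of [9] realizes a tangent direction separately for each block, at different points. The next proposition shows that, with at most two facets, one point serves for all blocks.

**Proposition 6.2.** *Assume condition* (a) *of Theorem 1.3. Let $F$ be $\mathcal C^2$, let $\bar z$ be qualified, and let $t_\nu\searrow0$. Suppose*

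$$z_\nu^i=\bar z+t_\nu\xi+o(t_\nu),\qquad y_\nu^i\in\partial g(F(z_\nu^i)),\qquad i=1,\dots,m.$$

*Along a subsequence there are points $z_\nu^*=\bar z+t_\nu\xi+o(t_\nu)$ such that $\operatorname{dist}\big(y_\nu^i,\partial g(F(z_\nu^*))\big)=o(t_\nu)$ for every $i$.*

**Proof.** We pass to subsequences freely and omit the index $\nu$. We may assume that each ratio $|\ell(F(z^1))|/t$ either tends to zero or stays bounded away from zero. The functions $\ell$ of the first kind all vanish at $F(\bar z)$. Let $u$ be the projection of $F(z^1)$ onto the affine set on which they vanish. Then

$$u=F(z^1)+o(t),\qquad\delta(u)\ge ct$$

for some $c>0$. Put $Y=\partial g(u)$ and $Y[z]=Y(u,F(z)-u)$. By Lemma 6.1, each face $Y[z^i]$ is nonempty and contains a point within $o(t)$ of $y^i$. By the same lemma, it suffices to find $z^*=z^1+o(t)$ such that $Y[z^*]$ contains every $Y[z^i]$.

If one of the faces $Y[z^i]$ contains the others, we take that $z^i$. Otherwise two of them, say $Y[z^a]$ and $Y[z^b]$, are the two facets of $Y$, since these are its only incomparable faces. A polyhedron with exactly two facets has one of the forms

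$$Y=y_0+L+[0,e]\qquad\text{or}\qquad Y=y_0+L+\operatorname{cone}\{e_1,e_2\},$$

where $L$ is a subspace and the displayed generators are linearly independent modulo $L$.

The recession cone $K=N_{\operatorname{dom}g}(u)$ of $Y$ takes only finitely many values, so we may suppose it constant. In the limit, $K\subset N_{\operatorname{dom}g}(F(\bar z))$. By (1.1),

$$K\cap\ker\nabla F(\bar z)^*=\{0\}.\tag{6.1}$$

In particular, the orthogonal projection $H(z)$ of $F(z)$ on $L$ is a submersion at $\bar z$. Choose $\mathcal C^1$ coordinates near $\bar z$ in which $H$ is affine, and join $z^a$ to $z^b$ by a segment in these coordinates. This segment has length $o(t)$. At its ends $F(z)-u\perp L$, because the faces there are nonempty. Hence $F(z)-u\perp L$ all along it.

For the first form of $Y$, the function $\langle e,F(z)-u\rangle$ has opposite signs at the two ends. At a zero $z^*$ on the segment, $Y[z^*]=Y$.

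For the second form put $G_j(z)=\langle e_j,F(z)-u\rangle$. At one end $G_1=0>G_2$, and at the other $G_2=0>G_1$. By (6.1) and the theorem of the alternative, there is a fixed direction in our coordinates along which $H$ is constant and both $G_j$ increase near $\bar z$, at rates bounded away from zero.

Move each point of the segment parallel to this direction until $\max\{G_1,G_2\}=0$. The required local displacement is unique, continuous along the segment, of size $o(t)$, and zero at the ends. On the resulting path $G_1-G_2$ changes sign. At a zero $z^*$ both $G_j$ vanish, and again $Y[z^*]=Y$. □

**Proof of Theorem 1.3.** (a) ⇒ (b). The outer derivative of $T$ is contained in the right side of (1.2). Let $\theta$ belong to that right side, and let $t_\nu\searrow0$. Each $\partial_if$ is proto-differentiable by [9]. There are therefore $z_\nu^i$ and $y_\nu^i$ as in Proposition 6.2 with

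$$\nabla_iF(z_\nu^i)^*y_\nu^i=\bar v_i+t_\nu\theta_i+o(t_\nu).$$

The multipliers are bounded by Lemma 3.1(a), and $\nabla F$ is locally Lipschitz. Proposition 6.2 thus gives, along a subsequence, elements $\bar v+t_\nu\theta+o(t_\nu)$ of $T(z_\nu^*)$. So $\theta$ belongs to the inner derivative.

The implication (b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that $Y=\partial g(\bar u)$ has at least three facets. Let $n_1,n_2,n_3$ be the outer unit normals to three of them, taken in the subspace parallel to $\operatorname{aff}Y$. Label them so that $\langle n_1,n_2\rangle$ is the largest of the three pairwise products. Then $n_1\ne-n_2$ and $n_3\notin\operatorname{cone}\{n_1,n_2\}$. By Gordan's theorem, that subspace contains a unit vector $\eta$ with

$$\langle n_1,\eta\rangle>0,\qquad\langle n_2,\eta\rangle>0,\qquad\langle n_3,\eta\rangle<0.\tag{6.2}$$

Let $P$ be the orthogonal projection onto $\eta^\perp$, and define

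$$\tau(v)=\max\{\langle y,\eta\rangle\mid y\in Y,\ Py=v\},\qquad v\in PY.$$

This function is finite, concave and piecewise affine, hence Lipschitz on $PY$. It is not affine, because the set $\{v+\tau(v)\eta\mid v\in PY\}$ contains the first two facets. So $\tau$ has a kink inside some segment: there are $v_0$, $\theta$ and $c>0$ such that, for small $t>0$,

$$v_0\pm t\theta\in PY,\qquad2\tau(v_0)-\tau(v_0+t\theta)-\tau(v_0-t\theta)=ct.\tag{6.3}$$

Take a $\mathcal C^\infty$ function $\phi\ge0$ on $\mathbb R$ whose zero set is $\{0\}\cup\{2^{-\nu}\mid\nu\ge1\}$. Note that $\phi'(0)=0$. For $x_1,x_2\in\eta^\perp$ and $p\in\mathbb R$, put

$$F(x_1,x_2,p)=\bar u+x_1+x_2+\phi(p)\eta.$$

By (6.2), neither $\eta$ nor $-\eta$ is a recession direction of $Y$, so the origin is qualified. Near it, both factors of $T$ equal $P\partial g(F)$. Taking $x=0$ and $p=t=2^{-\nu}$ shows that $(\theta,-\theta)$ belongs to the outer derivative of $T$ at the origin for $(v_0,v_0)$, in the direction $(0,0,1)$.

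Suppose it belonged to the inner derivative. Along $t=3\cdot2^{-\nu}$ we would have $x=o(t)$ and $p=t+o(t)$ such that $P\partial g(F(x,p))$ contains points $v_0\pm t\theta+o(t)$. For large $\nu$, the vector $w=F(x,p)-\bar u=o(t)$ satisfies $\langle w,\eta\rangle=\phi(p)>0$. Lemma 6.1 gives $y_\pm\in Y(\bar u,w)$ with $Py_\pm=v_0\pm t\theta+o(t)$.

Since $\langle w,\eta\rangle>0$, every $y\in Y(\bar u,w)$ satisfies $\tau(Py)=\langle y,\eta\rangle$. Applying this to $y_+$, $y_-$ and their midpoint, we obtain

$$2\tau\big(\tfrac12(Py_++Py_-)\big)-\tau(Py_+)-\tau(Py_-)=0.$$

By (6.3) and the Lipschitz continuity of $\tau$, the left side is $ct+o(t)$. This contradiction shows that (c) fails. □

## 7. Application to Generalized Nash Equilibrium

Consider a game, as in [5], in which player $i$ minimizes $c_i(x,p)-\langle v_i,x_i\rangle$ over

$$C_i(x_{-i},p)=\{x_i\mid G_i(x,p)\in K_i\}.$$

Here $x_{-i}$ collects the other players' variables, and $K_i$ is the product of a nonpositive orthant with a zero subspace. The costs $c_i$ are $\mathcal C^2$ and may couple the players in any way. The first-order equilibria are given by

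$$\Gamma(v,p)=\big\{x\ \big|\ v_i\in\nabla_ic_i(x,p)+N_{C_i(x_{-i},p)}(x_i)\text{ for all }i\big\}.$$

Draw an arrow $j\to i$, for $j\ne i$, when $x_j$ enters the *constraints* of player $i$.

**Theorem 7.1.** *Let $\bar x\in\Gamma(\bar v,\bar p)$, and suppose each player's constraints satisfy the Mangasarian–Fromovitz condition there in that player's own variable. Then $\Gamma$ is proto-differentiable at $(\bar v,\bar p)$ for $\bar x$ in each of the following cases.*

(a) *The graph is acyclic and $G_i$ is $\mathcal C^{h_i+1}$ for all $i$.*

(b) *All players have the same $\mathcal C^2$ constraint system, with any number of equations and at most two active inequalities.*

*The conclusion can fail in* (a) *if one $G_i$ is only $\mathcal C^{h_i,1}$, and in* (b) *with three active $\mathcal C^\infty$ inequalities. Both failures occur with constraints affine in $x$ and costs $c_i=\frac12|x_i|^2$.*

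**Proof.** Take $f_i=\delta_{K_i}\circ G_i$, discarding inactive inequalities. Condition (1.1) is then the Mangasarian–Fromovitz condition. With $\Phi=(\nabla_ic_i)_i$, the $\mathcal C^1$ diffeomorphism

$$(x,p,w)\mapsto(w+\Phi(x,p),\,p,\,x)$$

carries $\operatorname{gph}T$ locally onto $\operatorname{gph}\Gamma$ and preserves proto-differentiability. Case (a) follows from Theorem 1.1. Case (b) follows from Theorem 1.3, because the normal cones to $K_i$ then have at most two facets.

For sharpness in (a), modify Proposition 5.1 with $a_j=1$ and $\beta=\beta_0$. Let player $j$ on the path choose $x_j=(s_j,r_j)$ subject to

$$\pm(ps_j-s_{j-1})\le r_j,\qquad s_0:=p^{h+1}\beta_0(p),$$

and take $\bar v_j=(0,-1)$. The player projects $v_j$ onto a wedge. For $p\ne0$ the projection is the apex $(s_{j-1}/p,0)$ exactly when

$$|v_{j1}-s_{j-1}/p|\le-|p|\,v_{j2}.$$

For small $t$, with $p=t+o(t)$ and $v=\bar v+o(t)$, this holds successively for all $j$. Hence $s_h=p\beta_0(p)$, and proto-differentiability fails as in Section 5.

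For sharpness in (b), let two players with variables $(s_1,r_1)$ and $(s_2,r_2)$ share the constraints

$$s_1+s_2\le r_1+r_2,\qquad-s_1-s_2\le r_1+r_2,\qquad\phi(p)\le r_1+r_2,$$

with $\phi$ as in Section 6. Take $(\bar x,\bar p)=0$ and $\bar v_1=\bar v_2=(0,-1)$. For $p=t=2^{-\nu}$, the point $x=0$ is an equilibrium for $v_1=(t,-1)$ and $v_2=(-t,-1)$. This gives an element of the outer derivative.

Any equilibrium $x=o(t)$ with $v_1=(t,-1)+o(t)$ and $v_2=(-t,-1)+o(t)$ needs a positive multiplier of player 1 on the first constraint, and of player 2 on the second. Both constraints are then active, so $r_1+r_2=0$ and $\phi(p)=0$. This is impossible when $t=3\cdot2^{-\nu}$ and $p=t+o(t)$. The element is therefore not in the inner derivative. □
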